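# VARIANCE-MATCHED PENALTY METHODS FOR BILEVEL HYPERPARAMETER OPTIMIZATION: A CONSTANT PENALTY SUFFICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Penalty methods for bilevel hyperparameter optimization add $\beta$ times the lower-level optimality gap to the validation loss. Their theory requires $\beta\to\infty$, but implementations stop at a small $\beta$, where the returned model is partly trained on validation data. We determine the statistical cost of this and show how to remove it. For the Lasso with Gaussian design, $p$ features and $s$ nonzero coefficients, there is a sharp threshold at $\beta=\log(p/s)$. Below it, every stationary point is suboptimal by a power of $p$. For ridge regression, $\beta$ may need to be nearly $\sqrt p$. We then multiply the two losses by one explicit constant. For every fixed $\beta\ge1$ and arbitrary regularizers, the modified objective bounds the true risk uniformly over models of moderate complexity, including models that do not solve the lower level. For Gaussian least squares, its minimizers satisfy the oracle inequality of exact bilevel optimization. For general losses, they satisfy it up to a higher-order term. For the Lasso with $\beta=1$, every nondegenerate stationary point attains the minimax constant of the pooled sample.

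## 1 INTRODUCTION

Hyperparameter optimization (HO) determines how well a regularized learner predicts. Let $l(\mathbf x)$ and $L(\mathbf x)$ be the sums of the losses of a model $\mathbf x\in\mathbb R^p$ over $n$ training and $m$ validation samples. Let $R_{\lambda}=R_0+\sum_{i=1}^M\lambda_iR_i$ be the regularizer. The training/validation approach is the bilevel optimization (BLO) problem

$$\min_{\mathbf x,\ \lambda\ge0}\ L(\mathbf x)\quad\text{s.t.}\quad l(\mathbf x)+R_\lambda(\mathbf x)\le v(\lambda):=\inf_{\mathbf x'}\{l(\mathbf x')+R_\lambda(\mathbf x')\}.\tag{1}$$

Single-loop Hessian-free methods replace the lower-level (LL) constraint by a penalty:

$$\min_{\mathbf x,\ \lambda\ge0}\ L(\mathbf x)+\beta\big(l(\mathbf x)+R_\lambda(\mathbf x)-v(\lambda)\big).\tag{2}$$

The method LDPM of [1] expresses $v$ through LL duality and applies projected gradient steps. Its analysis lets $\beta\to\infty$. Its experiments use $\beta_k=(1+k)^{0.3}$ for fewer than 200 iterations on average, so $\beta$ stays around 5 or below. The same paper observes that other relaxations of (1) can reach zero validation error and still predict poorly.

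The purpose of HO is test error. We therefore ask how large $\beta$ must be for (2) to give a good model, and whether a growing penalty is needed at all. Table 1 summarizes the answers.

Table 1: Error of the returned model. Here $\mathcal E^*$ is the best excess risk of an exact LL solution in the model class, $H$ is the entropy of that class, and $u$ is typically of order $M\log n$.

| Problem | Standard penalty (2) | Matched penalty, $\beta=1$ |
|---|---|---|
| Lasso | $\asymp\frac{\sigma^2}{n}\big(s\log\frac ps+p\beta^{-3/2}e^{-\beta}\big)$ | $(2+o(1))\frac{\sigma^2s\log(p/s)}{n+m}$ |
| Ridge, no signal | $\gtrsim\sigma^2p/(n\beta^2)$ | $\lesssim\sigma^2u/n$ |
| Gaussian least squares, any regularizer | fails, by the rows above | $(1+\eta)\mathcal E^*+O_\eta(\sigma^2u/n)$ |
| General loss, any regularizer | – | $(1+\eta)\mathcal E^*+O_\eta\big(u/n+(H/n)^{4/3}\big)$ |

### 1.1 RELATED WORK

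**Bilevel Optimization.** The value-function reformulation [2] underlies penalty methods [3; 4; 5], difference-of-convex methods [6] and duality-based methods [7; 1]. Their goal is to approximate (1), so the penalty must grow, or the tolerance shrink, with the target accuracy. Symmetric and higher-order differences reduce the approximation error for smooth problems [8; 9], but they put negative weight on the validation loss. Our weights are nonnegative, and we do not attempt to approximate (1).

**Hyperparameter Optimization.** Generalization bounds are known for exact LL solutions [10; 11; 12] and for unrolled training [13]. In those settings the model depends on the validation sample only through $\lambda$, which is false for (2). Our threshold is in the spirit of minimal penalties in model selection [14], and reweighted fits have been used before to estimate optimism [15].

**Probabilistic Tools.** We use Lindeberg's method with a soft minimum as in [16; 17], and an infimum-convolution form of Gaussian concentration as in [18]. The passage from optimal values to risks is related to [19]. A reduction from Gaussian to orthogonal designs appears in [20].

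### 1.2 OUR NOVELTY AND CONTRIBUTIONS

- We introduce the **variance-matched penalty**, which differs from (2) by one scalar and is compatible with the algorithms of [1].
- We prove risk bounds and oracle inequalities for it at constant $\beta$. They require no convexity, smoothness or LL feasibility.
- We find the critical $\beta$ of the standard penalty for the Lasso, with its exact constant. The lower bound covers all stationary points, so it does not depend on the solver.

To our knowledge, neither the threshold nor the correction was known.

## 2 VARIANCE-MATCHED PENALIZATION FRAMEWORK

Let $z_1,\dots,z_{n+m}$ be i.i.d. samples, the first $n$ of which form the training set. The loss $\ell(\mathbf x;z)$ and the regularizers $R_i$ are finite and nonnegative. We assume that $a:=m/n\in[a_0,1/a_0]$ for a fixed $a_0>0$. For $\alpha\in(0,1]$ and $\beta\ge1$, define

$$g_0=l+R_\lambda,\qquad g_1=\alpha(l+L/\beta)+R_\lambda,\qquad F(\mathbf x,\lambda)=\beta\big(g_1(\mathbf x,\lambda)-v(\lambda)\big).\tag{3}$$

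The **standard penalty** (2) is the case $\alpha=1$. The **matched penalty** is the case

$$\alpha=(1+a/\beta^2)^{-1/2}.\tag{4}$$

To explain this choice, write $g_j=\sum_kw_{j,k}\,\ell(\cdot\,;z_k)+R_\lambda$. The weights lie in $[0,1]$ and satisfy $\sum_kw_{j,k}=b_jn$ and $\sum_kw_{j,k}^2=\tau_j^2n$, where

$$b_0=\tau_0=1,\qquad b_1=b:=\alpha(1+a/\beta),\qquad\tau_1=\tau:=\alpha\sqrt{1+a/\beta^2}.$$

For both penalties, $b-1\asymp1/\beta$. Fix a reference model $\theta$, and put

$$\mathcal E(\mathbf x)=\mathbb E[\ell(\mathbf x;z)-\ell(\theta;z)],\qquad\xi_k(\mathbf x)=\ell(\mathbf x;z_k)-\ell(\theta;z_k)-\mathcal E(\mathbf x).$$

With $\kappa_j=\sum_kw_{j,k}\ell(\theta;z_k)$, we have

$$g_j(\mathbf x,\lambda)-\kappa_j=nb_j\mathcal E(\mathbf x)+\sum_kw_{j,k}\xi_k(\mathbf x)+R_\lambda(\mathbf x).\tag{5}$$

If $\alpha=1$, then $\tau>1$, so $g_1$ contains more noise than $g_0$. The difference of their minima then rewards hyperparameters that let the model fit noise. Under (4) we have $\tau=1$, and the two noise processes have the same covariance.

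The matched penalty admits the dual lifting of [1].

**Proposition 2.1.** *Let $l(\mathbf x)=\varphi(A\mathbf x-\mathbf y)$ with $\varphi$ convex, let $R_0=\frac12\|\cdot\|^2$, and let $R_1,\dots,R_M$ be norms with dual norms $R_i^\circ$. On the cone $\{R_i(\mathbf x)\le r_i,\ R_i^\circ(\rho_i)\le\lambda_i\}$ define*

$$\widehat F=\alpha L(\mathbf x)+\beta\Big[\alpha l(\mathbf x)+\tfrac12\|\mathbf x\|^2+\lambda^T\mathbf r+\varphi^*(\omega)+\omega^T\mathbf y+\tfrac12\Big\|A^T\omega+\sum_i\rho_i\Big\|^2\Big].$$

*Then $\widehat F\ge-\beta\,l(0)$, and $\min_{\mathbf r,\omega,\rho}\widehat F=F(\mathbf x,\lambda)$.*

*Remark* 2.2. Up to the factor $\alpha$ and the term $\frac12\|\mathbf x\|^2$, this is problem (8) of [1]. When $L$, $\varphi$ and $\varphi^*$ have Lipschitz gradients, projected gradient descent at fixed $\beta$ reaches stationarity $O(K^{-1/2})$ in $K$ steps [21, Theorem 10.15]. Since $\widehat F\ge F$, the risk bounds below also apply to its iterates.

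## 3 RISK GUARANTEES WITH A CONSTANT PENALTY

In this section $\alpha$ is given by (4) and $\beta\ge1$ is fixed. The constants $c,C>0$ depend only on $\beta$ and $a_0$. Fix a finite hyperparameter set $\Lambda$, a nonempty set of models $\mathcal C$, and $\delta\in(0,1)$. Put

$$u=\log\frac{n|\Lambda|}{\delta},\qquad\bar F(\mathbf x,\lambda)=\frac{F(\mathbf x,\lambda)/\beta-\kappa_1+\kappa_0}{(b-1)n}.$$

The functions $F$ and $\bar F$ have the same minimizers. We say that $F$ **certifies the risk with error $e(\cdot)$** if, for all $\mathbf x\in\mathcal C$ and $\lambda\in\Lambda$,

$$\mathcal E(\mathbf x)\le\bar F(\mathbf x,\lambda)+e(\mathbf x),\tag{6}$$

$$\inf_{\mathbf x'\in\mathcal C}\bar F(\mathbf x',\lambda)\le\mathcal E(\mathbf x)+e(\mathbf x)\quad\text{whenever }g_0(\mathbf x,\lambda)=v(\lambda).\tag{7}$$

Inequality (6) says that fitting the validation sample cannot make a bad model look good. Inequality (7) says that the objective can be made as small as the risk of any exact LL solution.

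### 3.1 GENERAL LOSSES

We write $\|Y\|_{\psi_1}=\inf\{\rho>0:\mathbb Ee^{|Y|/\rho}\le2\}$.

**Assumption 3.1.** The set $\mathcal C$ has a partition into at most $e^H$ cells, $H\ge1$, such that $\sup_z|\ell(\mathbf x;z)-\ell(\mathbf x';z)|\le1/n$ within each cell. Moreover, $\varrho(\mathbf x):=\|\xi_1(\mathbf x)\|_{\psi_1}+n^{-1/2}\le n$ on $\mathcal C$.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and $H+u\le cn$. With probability at least $1-\delta$, the matched penalty certifies the risk with error*

$$e(\mathbf x)=C\varrho(\mathbf x)\Big(\sqrt{u/n}+(H/n)^{2/3}\Big).$$

The usual price of uniformity over $\mathcal C$, namely $\sqrt{H/n}$, is absent. For Lipschitz losses with bounded features and bounded $k$-sparse models, one can take $H=O(k\log(pn))$. This covers the hinge, Huber and logistic losses.

### 3.2 LEAST SQUARES

For least squares, the complexity of $\mathcal C$ disappears from the error entirely.

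**Assumption 3.3.** Each sample is $z=(\mathbf a,y)$ with $\mathbf a\sim N(0,\Sigma)$ and $y=\mathbf a^T\theta+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $\mathbf a$. The loss is $\frac12(y-\mathbf a^T\mathbf x)^2$.

Both $\Sigma$ and $\theta$ are arbitrary. With $Z\sim N(0,I_p)$ and $0/0=0$, let

$$W=\mathbb E\sup_{\mathbf x\in\mathcal C}\frac{|\langle Z,\Sigma^{1/2}(\mathbf x-\theta)\rangle|}{\|\Sigma^{1/2}(\mathbf x-\theta)\|}.$$

We have $W^2\le p$ for $\mathcal C=\mathbb R^p$, and $W^2\lesssim k\log(ep/k)$ for the $k$-sparse vectors.

**Theorem 3.4.** *Suppose that Assumption 3.3 holds, $\eta\in(0,1]$ and $W^2+u\le c\eta^2n$. With probability at least $1-\delta$, the matched penalty certifies the risk with error*

$$e(\mathbf x)=\eta\,\mathcal E(\mathbf x)+\frac{C\sigma^2u}{\eta n}.$$

Let $\mathcal E^*$ be the infimum of $\mathcal E$ over the exact LL solutions in $\mathcal C$ with $\lambda\in\Lambda$.

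**Corollary 3.5.** *Let $\eta\in(0,1]$. With probability at least $1-\delta$, the following holds for every $\Delta\ge0$ and every $(\hat{\mathbf x},\hat\lambda)\in\mathcal C\times\Lambda$ with $\bar F(\hat{\mathbf x},\hat\lambda)\le\inf_{\mathcal C\times\Lambda}\bar F+\Delta$.*

*(i) In the setting of Theorem 3.4,*
$$\mathcal E(\hat{\mathbf x})\le(1+\eta)\mathcal E^*+2\Delta+\frac{C\sigma^2u}{\eta n}.$$

*(ii) In the setting of Theorem 3.2, if $\|\xi_1(\mathbf x)\|_{\psi_1}^2\le B\,\mathcal E(\mathbf x)$ on $\mathcal C$ for some $B\ge1$, then*
$$\mathcal E(\hat{\mathbf x})\le(1+\eta)\mathcal E^*+2\Delta+\frac{CB}{\eta}\Big(\frac un+\Big(\frac Hn\Big)^{4/3}\Big).$$

Part (i) has the form of the classical hold-out inequality for the exact problem (1), although $\beta$ may equal 1. The condition in (ii) holds for Lipschitz losses with sub-Gaussian features when the risk grows quadratically at $\theta$.

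*Remark* 3.6. Suppose that $0\in\mathcal C$ and $R_i(0)=0$. Let $\Lambda$ be the geometric grid of ratio $1+\iota$ in a box $[\lambda_{\min},\lambda_{\max}]^M$. Then (6) and (7) extend to the whole box with the additional error $C\iota(l(0)+L(0))/n$. Taking $\iota=1/n$ gives $u=O(M\log n+\log\frac1\delta)$ when $\lambda_{\max}/\lambda_{\min}\le e^n$.

*Remark* 3.7. The set $\mathcal C$ need not be imposed during optimization, since membership, such as sparsity, can be checked afterwards. Some restriction is unavoidable. If $R_0=0$ and $\mathbf x$ interpolates all $n+m$ samples, then $F(\mathbf x,\lambda)\to0$ as $\lambda\to0$, for every $\alpha$ and $\beta$.

## 4 CRITICAL PENALTY PARAMETERS

We now compare the two penalties at stationary points. Let $\mathbf x_j(\lambda)$ minimize $g_j(\cdot,\lambda)$. Thus $\mathbf x_1$ is the returned model, and $\mathbf x_0$ is the model retrained on the training set alone. Put $\Phi(\lambda)=\min_{\mathbf x}F(\mathbf x,\lambda)$.

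### 4.1 LASSO

**Assumption 4.1.** Assumption 3.3 holds with $\Sigma=I$, and $R_\lambda=\lambda\|\cdot\|_1$. The vector $\theta$ has $s$ nonzero entries, each of magnitude at least $\sigma/\sqrt s$. For a fixed $\nu>0$, we have $p^\nu\le s\le p^{-2\nu}\min\{n,p\}$. The parameter $\beta=\beta_p\in[1,\log^2p]$ is deterministic, and $p\to\infty$.

Almost surely, for all $\lambda>0$, both minimizers are unique and have at most $n+m$ nonzero entries [22]. By Danskin's theorem,

$$\Phi'(\lambda)=\beta\big(\|\mathbf x_1(\lambda)\|_1-\|\mathbf x_0(\lambda)\|_1\big).\tag{8}$$

We call $\lambda>0$ **stationary** if $\Phi'(\lambda)=0$. For $Z\sim N(0,1)$, let $\Psi_0(t)=\mathbb P(|Z|>t)$ and $\Psi_k(t)=\mathbb E(|Z|-t)_+^k$ for $k=1,2$. Define $t_-$ and $t_+$ by

$$p\Psi_0(t_-/\tau)=\min\{p,np^{-\nu/3}\},\qquad t_+=\tfrac12\sqrt{n/s}.$$

We call $\lambda>0$ **nondegenerate** if $\lambda/(\sigma\sqrt n)\in[t_-,t_+]$. Lemma B.2 shows that degenerate stationary points have error at least $\sigma^2p^{-\nu}$, which is suboptimal by a power of $p$. Implied constants below depend only on $a_0$ and $\nu$.

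**Theorem 4.2 (standard penalty).** *Let Assumption 4.1 hold with $\alpha=1$, and put*
$$d_\beta=s\log(p/s)+p\,\beta^{-3/2}e^{-\beta}.$$
*With probability tending to one, the following hold for $j=0,1$.*

*(i) Every stationary point satisfies $\|\mathbf x_j-\theta\|^2\gtrsim\sigma^2\min\{d_\beta/n,\ p^{-\nu}\}$.*

*(ii) Every nondegenerate stationary point satisfies*
$$\frac{\lambda^2}{2\sigma^2n}=\min\{\beta,\log(p/s)\}+O(\log\log p),\qquad\|\mathbf x_j-\theta\|^2\asymp\frac{\sigma^2d_\beta}{n}.$$
*If $\beta\ge\log(p/s)$, this error equals $(2+o(1))\sigma^2s\log(p/s)/n$.*

*(iii) If $\beta$ exceeds a constant and $d_\beta\le np^{-\nu}$, then $\Phi$ has a nondegenerate local minimizer.*

The standard penalty therefore caps the selected hyperparameter near $\sigma\sqrt{2n\beta}$. If $\beta\le(1-\epsilon)\log(p/s)$ for a fixed $\epsilon>0$, every stationary point loses a power of $p$, even after retraining. If $\|\theta\|_\infty=O(\sigma)$, the conclusions for $\mathbf x_1$ also hold for problem (8) of [1] as written there; see Appendix B.3.

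**Theorem 4.3 (matched penalty).** *Let Assumption 4.1 hold with $\alpha$ as in (4). With probability tending to one, $\Phi$ has a nondegenerate local minimizer, and every nondegenerate stationary point satisfies*

$$\|\mathbf x_j-\theta\|^2=(2+o(1))\frac{\sigma^2s\log(p/s)}{b_j^2n},\qquad j=0,1.$$

For $\beta=1$ we have $b^2n=n+m$. The error of $\mathbf x_1$ then equals the asymptotic minimax error over $s$-sparse vectors with $n+m$ samples [20].

### 4.2 RIDGE REGRESSION

**Proposition 4.4.** *Let Assumption 3.3 hold with $\Sigma=I$, $\theta=0$ and $p\le n$. Let $R_\lambda=\frac\lambda2\|\cdot\|^2$, $\alpha=1$ and $1\le\beta=o(\sqrt p)$ as $p\to\infty$. With probability tending to one, every stationary point and every minimizer of $\Phi$ satisfies $\|\mathbf x_j\|^2\gtrsim\sigma^2p/(n\beta^2)$ for $j=0,1$.*

In the same model, if $p+u\le cn$ and $\Lambda$ contains a sufficiently large value, Corollary 3.5 gives error $O(\sigma^2u/n)$ for the matched penalty with $\beta=1$.

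## 5 CONCLUSION

A finite penalty biases HO toward overfitting, and the penalty needed to overcome this bias grows with the dimension. The cause is a difference in noise variance between two weighted objectives. Once the variances are matched, a constant penalty gives the statistical guarantees of the bilevel problem, up to a higher-order term for general losses.

## A PROOFS AND EXPLANATIONS FOR SECTIONS 2 AND 3

### A.1 PROOF OF PROPOSITION 2.1

All the LL terms are finite and convex, so Fenchel duality gives

$$v(\lambda)=\max\Big\{-\varphi^*(\omega)-\omega^T\mathbf y-\tfrac12\Big\|A^T\omega+\sum_i\rho_i\Big\|^2:\ R_i^\circ(\rho_i)\le\lambda_i\Big\}.$$

Taking $r_i=R_i(\mathbf x)$ proves the identity. For the lower bound, $\varphi^*(\omega)+\omega^T\mathbf y\ge-\varphi(-\mathbf y)=-l(0)$, and the other terms are nonnegative. $\square$

### A.2 A COMMON REDUCTION

Both theorems follow from one inequality. For $\{i,j\}=\{0,1\}$, all $\mathbf x\in\mathcal C$ and all $\lambda\in\Lambda$,

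$$\inf_{\mathcal C}g_j(\cdot,\lambda)-\kappa_j\le g_i(\mathbf x,\lambda)-\kappa_i+n(b_j-b_i)\mathcal E(\mathbf x)+n(b-1)e(\mathbf x).\tag{9}$$

The case $j=0$ gives (6), because $v(\lambda)\le\inf_{\mathcal C}g_0(\cdot,\lambda)$. The case $j=1$ gives (7).

For Remark 3.6, choose a grid point $\lambda'$ with $\lambda'\le\lambda\le(1+\iota)\lambda'$. Passing from $\lambda'$ to $\lambda$ does not decrease the right side of (9). It increases the left side by at most $\iota\inf_{\mathcal C}g_j(\cdot,\lambda')\le\iota(l(0)+L(0))$.

### A.3 PROOF OF THEOREM 3.2

**Lemma A.1.** *Let $1\le H,u\le N$ and $|T|\le e^H$. Let $\xi_1,\dots,\xi_N$ be i.i.d. centered vectors in $\mathbb R^T$ with $\mathbb Ee^{|\xi_1(t)|/\rho}\le2$ for all $t$. For fixed $A\in\mathbb R^T$, put*
$$U(w)=\min_t\Big\{A(t)+\sum_kw_k\xi_k(t)\Big\}.$$
*If $w,w'\in[0,1]^N$ and $\|w\|_2=\|w'\|_2$, then with probability at least $1-4e^{-u}$,*
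$$|U(w)-U(w')|\le C\rho\big(\sqrt{Nu}+(NH^2)^{1/3}\big).$$

*Proof.* By scaling, let $\rho=1$. Put $\gamma=\frac18(H/N)^{1/3}$ and $S(y)=-\gamma^{-1}\log\sum_te^{-\gamma y_t}$. Then $0\le\min_ty_t-S(y)\le H/\gamma$. It therefore suffices to compare $Y(w)=S(A+\sum_kw_k\xi_k)$ with $Y(w')$.

For fixed $y$, let $\langle\cdot\rangle$ be the average over $t$ with weights proportional to $e^{-\gamma y_t}$. For $r\in[0,1]$, put

$$h(r)=S(y+r\xi)-S(y)=-\gamma^{-1}\log\langle e^{-\gamma r\xi}\rangle.$$

**Concentration.** Jensen's inequality gives $|h(r)|\le\log\langle e^{|\xi|}\rangle$. Let $h_k$ be the difference between $Y(w)$ and the same expression without the $k$th summand. Conditionally on the other summands, $\mathbb Ee^{|h_k|}\le2$.

The Doob martingale of $Y(w)$ has differences $d_k=\mathbb E[h_k|\mathcal F_k]-\mathbb E[h_k|\mathcal F_{k-1}]$, where $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. By convexity, $\mathbb E[e^{|d_k|/2}|\mathcal F_{k-1}]\le2$. Bernstein's martingale inequality gives $|Y(w)-\mathbb EY(w)|\le C\sqrt{Nu}$ with probability at least $1-2e^{-u}$. The same holds for $w'$.

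**Comparison of the means.** We have $h'(0)=\langle\xi\rangle$ and $h''(0)=-\gamma(\langle\xi^2\rangle-\langle\xi\rangle^2)$. Their expectations depend only on the first two moments of $\xi$. The third derivative is $\gamma^2$ times a third central moment under tilted weights, so

$$|h'''(r)|\le8\gamma^2\langle|\xi|^3e^{\gamma|\xi|}\rangle\langle e^{\gamma|\xi|}\rangle.$$

Since $\gamma\le1/8$, the Cauchy–Schwarz and Jensen inequalities bound its expectation by $C\gamma^2$. The same bound holds for a centered Gaussian vector with the covariance of $\xi$.

Replace the $\xi_k$ one at a time by independent Gaussian vectors of this kind. By Taylor's formula, $\mathbb EY(w)$ changes by at most $CN\gamma^2$ in total. Afterwards it depends on $w$ only through $\|w\|_2$. Hence $|\mathbb EY(w)-\mathbb EY(w')|\le CN\gamma^2$. Finally, $N\gamma^2+H/\gamma\le C(NH^2)^{1/3}$. $\square$

Now split $\mathcal C$ into the $O(\log n)$ shells

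$$\mathcal C_q=\{\mathbf x\in\mathcal C:2^{q-1}<\sqrt n\,\varrho(\mathbf x)\le2^q\},\qquad q=0,1,\dots$$

Fix a nonempty shell, $\lambda$ and $j$. Let $T$ index the cells that meet $\mathcal C_q$, and choose a representative in each intersection. Let $A(t)$ be the infimum of $nb_j\mathcal E+R_\lambda$ over that intersection. Replacing a model by its representative changes the noise term in (5) by at most $2(n+m)/n\le C$.

By (4), the weight vectors $w_0$ and $w_1$ have equal norms. Apply Lemma A.1 with $N=n+m$ and $\rho=2^qn^{-1/2}$. For every $\mathbf x\in\mathcal C_q$,

$$\begin{aligned}\inf_{\mathcal C}g_j-\kappa_j&\le U(w_j)+C\\&\le U(w_i)+C\varrho(\mathbf x)\big(\sqrt{nu}+(nH^2)^{1/3}\big)\\&\le nb_j\mathcal E(\mathbf x)+R_\lambda(\mathbf x)+\sum_kw_{i,k}\xi_k(\mathbf x)+C\varrho(\mathbf x)\big(\sqrt{nu}+(nH^2)^{1/3}\big).\end{aligned}$$

Additive constants are absorbed because $\sqrt n\,\varrho\ge1$. By (5), this is (9). The total failure probability is $O(|\Lambda|\log n)e^{-u}\le\delta$, since $H+u\le cn$ forces $n$ to be large. $\square$

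### A.4 PROOF OF THEOREM 3.4

By scaling, let $\sigma=1$. Write the two design matrices as $X\Sigma^{1/2}$ and $X'\Sigma^{1/2}$, where $X,X'$ have independent standard Gaussian entries. Let $\varepsilon,\varepsilon'$ be the noise vectors. Put $D=\sqrt n\,\Sigma^{1/2}(\mathbf x-\theta)$, so that $n\mathcal E(\mathbf x)=\frac12\|D\|^2$. Then

$$g_j-\kappa_j=\tfrac12Q_j(D)-\langle\zeta_j,D\rangle+R_\lambda(\mathbf x),\tag{10}$$

where

$$Q_0=\frac{\|XD\|^2}{n},\qquad Q_1=\frac{\alpha(\|XD\|^2+\|X'D\|^2/\beta)}{n},$$

$$\zeta_0=\frac{X^T\varepsilon}{\sqrt n},\qquad\zeta_1=\frac{\alpha(X^T\varepsilon+X'^T\varepsilon'/\beta)}{\sqrt n}.$$

Conditioning on the noise shows that $\zeta_j=\hat\tau_jZ_j$ with $Z_j\sim N(0,I_p)$, where

$$\hat\tau_0^2=\|\varepsilon\|^2/n,\qquad\hat\tau_1^2=\alpha^2(\|\varepsilon\|^2+\|\varepsilon'\|^2/\beta^2)/n.$$

The vectors $Z_0$ and $Z_1$ are dependent, which is harmless below. Put $\epsilon=\eta(b-1)/6$.

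**Step 1: removing the design.** The matrix deviation inequality [23] states that, for a set $T$ of unit vectors, with probability at least $1-e^{-u}$,

$$\sup_{d\in T}\big|\|Xd\|-\sqrt n\big|\le C\Big(\mathbb E\sup_{d\in T}|\langle Z,d\rangle|+\sqrt u\Big).\tag{11}$$

Apply this to $X$ and $X'$, and use chi-square and Gaussian concentration. Outside an event of probability $Ce^{-u}$, we have on $\mathcal C$

$$|Q_j(D)-b_j\|D\|^2|\le\epsilon\|D\|^2,\qquad|\hat\tau_j-1|\le C\sqrt{u/n},\qquad|\langle Z_j,D\rangle|\le\sqrt n\|D\|.$$

The middle bound uses $\tau_j=1$. The last two bounds give $|\langle\zeta_j-Z_j,D\rangle|\le C\sqrt u\|D\|$. Hence, on $\mathcal C$,

$$\Big|g_j-\kappa_j-\Big(\tfrac{b_j}2\|D\|^2-\langle Z_j,D\rangle+R_\lambda\Big)\Big|\le\epsilon\|D\|^2+Cu/\epsilon.\tag{12}$$

**Step 2: exchanging the noise.** Fix $\lambda$. For $r>0$, define

$$U(r,z)=\inf_{\mathbf x\in\mathcal C}\Big\{\tfrac r2\|D\|^2-\langle z,D\rangle+R_\lambda(\mathbf x)\Big\}.$$

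This function is finite and concave in $z$, hence continuous. Young's inequality gives

$$U(r,z')\le U(r+\epsilon,z)+\|z-z'\|^2/(2\epsilon).\tag{13}$$

Let $\mu$ be a median of $U(b_j+3\epsilon,Z)$. By Gaussian isoperimetry, a standard Gaussian vector lies within $\sqrt{2u}$ of any given closed set of measure at least $1/2$, with probability at least $1-e^{-u}$. Apply this to $Z_j$ and the set $\{U(b_j+3\epsilon,\cdot)\le\mu\}$, and to $Z_i$ and the set $\{U(b_j+3\epsilon,\cdot)\ge\mu\}$. Two uses of (13) give

$$U(b_j+2\epsilon,Z_j)\le\mu+u/\epsilon\le U(b_j+4\epsilon,Z_i)+2u/\epsilon.$$

**Step 3: conclusion.** Combining this with (12), for every $\mathbf x\in\mathcal C$,

$$\begin{aligned}\inf_{\mathcal C}g_j-\kappa_j&\le U(b_j+4\epsilon,Z_i)+Cu/\epsilon\\&\le g_i(\mathbf x,\lambda)-\kappa_i+\tfrac12(b_j-b_i+6\epsilon)\|D\|^2+Cu/\epsilon.\end{aligned}$$

This is (9). The total failure probability is at most $(C+4|\Lambda|)e^{-u}\le\delta$. $\square$

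### A.5 PROOF OF COROLLARY 3.5

In both cases $e(\mathbf x)\le\frac\eta3\mathcal E(\mathbf x)+e_0$, where $e_0$ has the order of the stated remainder. For (i), apply Theorem 3.4 with $\eta/3$. For (ii), use $\varrho\le\sqrt{B\mathcal E}+n^{-1/2}$ and Young's inequality. Then (6) and (7) give

$$(1-\eta/3)\mathcal E(\hat{\mathbf x})\le(1+\eta/3)\mathcal E^*+\Delta+2e_0.$$

Dividing by $1-\eta/3$ completes the proof. $\square$

## B PROOFS AND EXPLANATIONS FOR SECTION 4

Let $\sigma=1$, $t=\lambda/\sqrt n$, $K=np^{-\nu/3}$ and $S=\operatorname{supp}\theta$. The notation $\tilde O$ hides powers of $\log p$. Each occurrence of $o_*$ denotes a quantity that is $O(p^{-\nu'})$ for a fixed $\nu'>0$, uniformly in $t$. The Gaussian tail expansion gives, uniformly in $t\ge0$,

$$\Psi_k(t)\asymp(1+t)^{-k-1}e^{-t^2/2},\qquad\Psi_1'=-\Psi_0,\qquad t\Psi_0(t)/\Psi_1(t)=t^2+O(1).\tag{14}$$

### B.1 THE TWO LASSO PATHS

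**Lemma B.1.** *For either penalty, with probability tending to one, all nondegenerate $\lambda$ and $j=0,1$ satisfy*

$$\sqrt n\,(\|\mathbf x_j\|_1-\|\theta\|_1)=b_j^{-1}\big[(1+o_*)p\tau_j\Psi_1(t/\tau_j)-(1+o_*)st\big],\tag{15}$$

$$n\|\mathbf x_j-\theta\|^2=(1+o_*)\,b_j^{-2}\big[s(t^2+\tau_j^2)+p\tau_j^2\Psi_2(t/\tau_j)\big].\tag{16}$$

*Proof.* Fix $j$ and use (10), which holds for every $\alpha$. Write $\zeta=\zeta_j=\hat\tau_jZ$ and $Q_j(D)=b_j\langle D,(I+E)D\rangle$ with $E$ symmetric. The following events have probability tending to one.

- By (11), $|\langle d,Ed'\rangle|\le\delta_p\|d\|\|d'\|$ for all $O(K)$-sparse $d,d'$, where $\delta_p=\tilde O(p^{-\nu/6})$.
- We have $\hat\tau_j=(1+o_*)\tau_j$ and $\|\zeta\|_\infty\le z_*$, where $z_*\asymp\sqrt{\log p}$.
- Both $\sum_{i\in S}\operatorname{sign}(\theta_i)Z_i$ and $\sum_{i\in S}(Z_i^2-1)$ are $\tilde O(\sqrt s)$.
- For all $r\ge0$, the number of $i\notin S$ with $|Z_i|>r$ is $(p-s)\Psi_0(r)+\tilde O(1+\sqrt{p\Psi_0(r)})$. This follows from Bernstein's inequality at $p$ quantiles and monotonicity.

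Put $k=s+p\Psi_0(t/\tau_j)$, so that $p^\nu\le k\le2K$. Let $\mathcal T_r$ be soft thresholding at level $r$, and put $\vartheta=\sqrt n\,\theta$. The optimality condition for $D=\sqrt n(\mathbf x_j-\theta)$ is

$$D=P(D):=\mathcal T_{t/b_j}(\vartheta+\zeta/b_j-ED)-\vartheta.$$

**The orthogonal approximation.** Let $\tilde D=P(0)$. On $S$ we have $|\vartheta_i|\ge2t_+\ge t+z_*$, and hence $\tilde D_i=(\zeta_i-t\operatorname{sign}\theta_i)/b_j$. Off $S$, we have $\tilde D_i=\mathcal T_t(\zeta_i)/b_j$.

Integrate the tail counts above, which vanish beyond $O(\sqrt{\log p})$. For $q=1,2$, this gives

$$\sum_{i\notin S}(|\zeta_i|-t)_+^q=p\tau_j^q\Psi_q(t/\tau_j)+o_*k.$$

So $\tilde D$ satisfies (15) and (16) with additive errors $o_*(1+t)k$ and $o_*(1+t)^2k$.

**Comparison with the Lasso.** Let $h=1/z_*$ if $t\le2z_*$, and let $h=t/2$ otherwise. By (14), the set $T=S\cup\{i:|\zeta_i|>t-h\}$ has at most $\bar k$ elements, for an integer $\bar k\asymp k$. Put $r=(t+z_*)\sqrt{\bar k}$. Then $\|\tilde D\|\le r$ and $r=\tilde O(h\sqrt{\bar k})$.

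Consider the closed set $\mathcal D$ of $2\bar k$-sparse vectors with norm at most $2r$. If $D\in\mathcal D$, $i\notin T$ and $P(D)_i\ne0$, then $|(ED)_i|>h/b_j$. If there were $\bar k$ such indices, we would have $h\sqrt{\bar k}/b_j\le2\delta_pr$, which is false for large $p$. So $P(D)$ is $2\bar k$-sparse.

For $D,D'\in\mathcal D$, the vector $P(D)-P(D')$ is supported on a set $J$ with $|J|\le4\bar k$. Therefore

$$\|P(D)-P(D')\|\le\|(E(D-D'))_J\|\le\delta_p\|D-D'\|.$$

Taking $D'=0$ shows that $P$ maps $\mathcal D$ into itself. By the contraction principle it has a fixed point $D\in\mathcal D$, which corresponds to the unique Lasso solution. We obtain $\|D-\tilde D\|\le2\delta_pr$. Hence $\|D-\tilde D\|_1=o_*(1+t)k$ and $\|D\|^2-\|\tilde D\|^2=o_*(1+t)^2k$.

Finally, (14) gives

$$(1+t)k=\tilde O\big(st+p\Psi_1(t/\tau_j)\big),\qquad(1+t)^2k=\tilde O\big(s(1+t^2)+p\Psi_2(t/\tau_j)\big).$$

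For $t\le1$ we use $s\le p$ here, and for $t\ge C\sqrt{\log p}$ we use $k\le2s$. The additive errors are thus absorbed as stated. $\square$

**Lemma B.2.** *On the same event, every degenerate stationary point satisfies $\|\mathbf x_j-\theta\|^2\ge p^{-\nu}$ for $j=0,1$.*

*Proof.* The norm $\|\mathbf x_j(\lambda)\|_1$ is nonincreasing in $\lambda$.

If $t<t_-$, then (15) at $t_-$ gives $\sqrt n(\|\mathbf x_1\|_1-\|\theta\|_1)\ge Kp^{-o(1)}$. By (8), the same holds for $\mathbf x_0$. Since $\mathbf x_j-\theta$ has $O(n)$ nonzero entries, $\|\mathbf x_j-\theta\|^2\ge(K/n)^2p^{-o(1)}\ge p^{-\nu}$.

If $t>t_+$, then (15) at $t_+$ gives

$$\|(\mathbf x_j-\theta)_S\|_1\ge\|\theta\|_1-\|\mathbf x_j\|_1\gtrsim st_+/\sqrt n.$$

Hence $\|\mathbf x_j-\theta\|^2\gtrsim st_+^2/n=1/4$. $\square$

### B.2 PROOFS OF THEOREMS 4.2 AND 4.3

Put $G(t)=\tau\Psi_1(t/\tau)/(b\Psi_1(t))$. By (8) and (15), at nondegenerate points,

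$$\frac{\sqrt n}{\beta}\Phi'=(1-b^{-1}+o_*)st+(1+o_*)p\Psi_1(t)\big[(1+o_*)G(t)-1\big].\tag{17}$$

**Standard penalty.** Let $\chi=(1-\tau^{-2})/2\asymp\beta^{-2}$. By (14),

$$\log\frac{\Psi_1(t/\tau)}{\Psi_1(t)}=\int_{t/\tau}^t\frac{r^2+O(1)}{r}\,dr=\chi t^2+O(\beta^{-2}).$$

Also, $\log\tau=O(\beta^{-2})$ and $\log b=2\beta\chi+O(\beta^{-2})$. Put $q=2\beta-t^2$. Since $o_*\ll\beta^{-2}$, equation (17) becomes

$$\frac{\sqrt n}{\beta}\Phi'=\Theta(\beta^{-1})\,st+(1+o_*)p\Psi_1(t)\big[e^{-\chi(q+O(1))}-1\big].\tag{18}$$

Let $C_0\ge1$ bound the $O(1)$ term. There are two consequences.

(a) *If $\Phi'\le0$, then $t^2\le\min\{2\beta+C_0,\ 2\log(p/s)\}$.* The bracket must be negative, so $q\ge-C_0$. Its magnitude is at most $\chi(q+C_0)\lesssim1/\beta$. Hence $st\lesssim p\Psi_1(t)$, and (14) gives the second bound.

(b) *If $\Phi'\ge0$ and $q\ge2C_0$, then $p\Psi_2(t)\lesssim s(1+t^2/q)$.* Since $\chi q=O(1)$, the bracket is at most $-c\chi q$. Hence $p\Psi_1(t)\lesssim\beta st/q$. Now use $\Psi_2(t)\lesssim\Psi_1(t)/t$ and $2\beta=q+t^2$.

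Consider a nondegenerate stationary point. By (a), $\chi t^2=O(1)$, so $\Psi_2(t/\tau)\asymp\Psi_2(t)$. Thus (16) gives

$$n\|\mathbf x_j-\theta\|^2\asymp s(1+t^2)+p\Psi_2(t).\tag{19}$$

For the lower bound, (a) gives $p\Psi_2(t)\gtrsim p\beta^{-3/2}e^{-\beta}$. The right side of (19) is also at least of order $s\log(p/s)$. This follows from its first term if $t^2\ge\log(p/s)$, and from its second term otherwise.

For the upper bound, (a) gives $st^2\le2s\log(p/s)$. If $q<2C_0$, then $p\Psi_2(t)\lesssim p\beta^{-3/2}e^{-\beta}$. Otherwise (b) gives $p\Psi_2(t)\lesssim s\log(p/s)$. So (19) has order $d_\beta$. The bound $p\Psi_2(t)\lesssim d_\beta$, together with (a) and (14), gives the formula for $\lambda$.

Now let $\beta\ge\log(p/s)$, so that $b,\tau\to1$. We have $p\Psi_2(t)=o(s\log p)$, by (b) if $q\ge\log\log p$ and by (14) otherwise. Then (16) gives the constant $2+o(1)$. This proves (ii), and (i) follows with Lemma B.2.

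For (iii), statement (a) shows that $\Phi'(t_+\sqrt n)>0$. It suffices to show that $\Phi'<0$ at $t=\max\{t_-,1\}$. Suppose instead that $\Phi'\ge0$ there.

- If $t=1$ and $\beta\ge C_0+1$, then (b) gives $p\lesssim s$, which is false.
- If $t=t_->1$, then $p\Psi_0(t/\tau)=K$. When $q<2C_0$, (14) gives $K\lesssim pe^{-\beta}$. When $q\ge2C_0$, (b) and (14) give $K=\tilde O(s)$. In both cases $K=\tilde O(d_\beta)$, which contradicts $d_\beta\le np^{-\nu}$.

This proves Theorem 4.2.

**Matched penalty.** Here $\tau=1$ and $G=1/b$. Since $1-b^{-1}\asymp1/\beta\gg o_*$, equation (17) becomes

$$\frac{\sqrt n}{\beta}\Phi'=(1-b^{-1})\big[(1+o(1))st-(1+o(1))p\Psi_1(t)\big].$$

This is negative at $t=\max\{t_-,1\}$ and positive at $t_+$, so a local minimizer lies between them. At any nondegenerate zero, $p\Psi_1(t)=(1+o(1))st$. By (14), $t^2=(2+o(1))\log(p/s)$ and $p\Psi_2(t)\lesssim s$. Substituting into (16) proves Theorem 4.3. $\square$

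### B.3 EXPLANATIONS FOR THE PENALIZED PROBLEM OF [1]

Problem (8) of [1] penalizes the dual equality constraint quadratically. By Appendix A.1, minimizing over its dual variables gives (2) with $v$ replaced by $\tilde v$, the optimal value of $g_0+\frac12\|\cdot\|^2$. Let $\tilde{\mathbf x}_0$ be the corresponding minimizer.

The lifted objective is convex in $(\mathbf x,r)$, and it is convex in $(\omega,\rho,\lambda)$. A stationary point with $\lambda>0$ minimizes each block. Hence $\mathbf x=\mathbf x_1$ and $\|\mathbf x_1\|_1=r=\tilde v'(\lambda)=\|\tilde{\mathbf x}_0\|_1$.

The extra quadratic changes $E$ by $I/n$ and $\zeta$ by $-\theta/\sqrt n$. If $\|\theta\|_\infty=O(1)$, both changes are within the errors of Lemma B.1. The arguments for $\mathbf x_1$ are then unchanged.

### B.4 PROOF OF PROPOSITION 4.4

Put $A=X^TX$, $A'=X'^TX'$, $h=X^T\varepsilon$ and $h'=X'^T\varepsilon'$. With probability tending to one,

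$$\|A\|+\|A'\|\lesssim n,\qquad\|h\|^2\asymp\|h'\|^2\asymp np,\qquad\langle h,h'\rangle=o(np/\beta).$$

The last bound holds because $\mathbb E\langle h,h'\rangle^2=nmp$ and $\beta=o(\sqrt p)$. The normal equations give

$$\mathbf x_0=(A+\lambda I)^{-1}h,\qquad\beta(\mathbf x_1-\mathbf x_0)=(A+A'/\beta+\lambda I)^{-1}(h'-A'\mathbf x_0).$$

For $\lambda\ge n$, the vectors $\lambda\mathbf x_0$ and $\lambda\beta(\mathbf x_1-\mathbf x_0)$ are within $O(\sqrt{np}\,n/\lambda)$ of $h$ and $h'$, respectively. Therefore

$$\frac{2\lambda^2}{\beta}\Phi'=\lambda^2(\|\mathbf x_1\|^2-\|\mathbf x_0\|^2)=\frac{2\langle h,h'\rangle}{\beta}+\frac{\|h'\|^2}{\beta^2}+O\Big(\frac{n^2p}{\beta\lambda}\Big).$$

This is positive for $\lambda\ge Cn\beta$. So every stationary point and every minimizer has $\lambda\le Cn\beta$. At such a point,

$$\|\mathbf x_j\|\ge\frac{\|h+jh'/\beta\|}{O(n)+\lambda}\gtrsim\frac{\sqrt{np}}{n\beta}.\qquad\square$$

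## C FURTHER DISCUSSIONS

The matched problem is still nonconvex in $(\mathbf x,\lambda)$. Inequality (6) holds at every point of $\mathcal C\times\Lambda$, but Corollary 3.5 requires a nearly optimal objective value. We prove that nondegenerate stationary points suffice only in the setting of Theorem 4.3. For comparison, exact validation tuning of the Lasso is NP-hard in the worst case [24]. We do not know whether the exponent $2/3$ in Theorem 3.2 is optimal, and we have not tested the matched penalty numerically.
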